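# Minimax Rates for Compressed Single-Point Zeroth-Order Nonconvex Optimization with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines what single-point zeroth-order methods lose when the losses are unbounded. We consider $n$ agents that each make $T$ queries in dimension $d$, with a fresh sample for every query. The sample losses are Lipschitz and bounded at the initial point, the local objectives are smooth, and the initial gap is bounded. For $C\log^2(2nT)\le d\le\sqrt{nT}$, we prove that no algorithm can guarantee an expected squared gradient norm of smaller order than $(d^2/(nT))^{1/4}$. For nonnegative losses the lower bound is $(d^2/(nT))^{2/7}$. We also prove that the compressed momentum-based algorithm of Chen et al. (2025), with new parameters, attains both bounds up to constants once $T$ exceeds a network-dependent threshold. Thus its rate $T^{-1/4}$ survives the removal of its boundedness assumption and then becomes optimal. For bounded losses the exponent improves to $1/3$, which is the limit for bounds that are polynomial in $d$.

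## 1. Introduction

In many networked systems an agent can measure the cost of a decision but cannot differentiate it. If the environment changes between measurements, the agent cannot evaluate one sample at two decisions either. Single-point zeroth-order (ZO) methods, based on the estimator of Flaxman et al. (2005), are designed for this situation.

Mhanna and Assaad (2023) combined a single-point estimator with gradient tracking. They reported the rate $\mathcal O(T^{-1/3})$ for nonconvex problems, assuming bounded iterates. Chen et al. (2025) proposed the Compressed Momentum-based Single-Point Zeroth-Order (CMSPZO) algorithm, building on Koloskova et al. (2019) and Singh et al. (2021). They reported the rate $\mathcal O(T^{-1/4})$ without assuming bounded iterates.

However, Chen et al. require the second moment of the loss to be bounded on all of $\mathbb R^d$. This excludes the logistic loss in their experiments. It is therefore natural to ask how far this assumption can be relaxed, and at what cost in the rate.

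Existing lower bounds concern other settings. Shamir (2013) treated noisy function values for convex problems. Carmon et al. (2020) and Zhou et al. (2026) treated nonconvex problems with exact derivatives. Fazla et al. (2026) showed that first-order methods slow down when the gradient variance grows with distance, which cannot happen for uniformly Lipschitz losses. If a sample can be evaluated exactly at several points, no bound on the loss is needed, and an $\epsilon$-stationary point costs $\Theta(d\epsilon^{-4})$ queries in high dimension (Ghadimi and Lan, 2013; Xia and Yuan, 2026).

In this paper the sample losses are Lipschitz and lie between $-(1+\|x\|)^a$ and $(1+\|x\|)^b$, where $a,b\in[0,1]$. Under the assumptions of Section 2, our contributions are the following.

- For $b=1$ and $C\log^2(2nT)\le d\le\sqrt{nT}$, every single-point algorithm has worst-case squared gradient norm $\Omega((d^2/(nT))^{2/(7+a)})$. In this range, nonnegative losses require $\Omega(d^2\epsilon^{-7})$ queries. General Lipschitz losses require $\Omega(d^2\epsilon^{-8})$, the square of the complexity with sample reuse.
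- For all $a,b$ and $d\ge C\log^2(2nT)$, we prove the lower bound $(nT)^{-2/(6+a+b)}$ up to logarithms. For $a=b=0$, the hard instances satisfy the assumptions of Chen et al.
- For all $a,b,d$ and sufficiently large $T$, CMSPZO attains $\mathcal O((d^2/(nT))^{2/(6+a+b)})$ in expectation. It needs no projection, clipping or batching.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\rho(z)=\sqrt{1+\|z\|^2}$. We fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $I$.

## 2. Preliminaries and problem formulation

### 2.1 Problem Formulation

The agents start at the origin and seek a stationary point of
$$f(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[f_i(x,\xi)],\qquad x\in\mathbb R^d .$$

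**Assumption 1.** Every $f_i(\cdot,\xi)$ is $1$-Lipschitz.

**Assumption 2.** Every $F_i$ is twice continuously differentiable with $\|\nabla^2F_i\|\le1$. Moreover, $f(0)-f^*\le1$, where $f^*=\inf f$.

**Assumption 3.** There are $a,b\in[0,1]$ such that, for all $i,x,\xi$,
$$-(1+\|x\|)^a\le f_i(x,\xi)\le(1+\|x\|)^b .$$

**Remark 1.** Under Assumption 1, the case $a=b=1$ only says that $|f_i(0,\xi)|\le1$. If such losses are also nonnegative, then $(a,b)=(0,1)$ is admissible. Constants other than $1$ are handled by rescaling the losses.

Throughout, we put
$$\nu=a+b,\qquad \epsilon=\Big(\frac{d^2}{nT}\Big)^{1/(6+\nu)}. \tag{1}$$

### 2.2 Graph Theory

The agents communicate over an undirected graph with weight matrix $\mathbf W=[w_{ij}]$.

**Assumption 4.** $\mathbf W$ is symmetric and doubly stochastic, and $\delta:=1-\|\mathbf W-\frac1n\mathbf 1\mathbf 1^\top\|>0$.

### 2.3 Zeroth-Order Optimization

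A query of agent $i$ at $x$ returns $f_i(x,\xi)+\varphi$. The sample $\xi\sim\mathcal D_i$ is not observed.

**Assumption 5.** At each query, $\xi$ and $\varphi$ are drawn independently of everything else, with $\mathbb E\varphi=0$ and $\mathbb E\varphi^4\le1$.

A *single-point algorithm* is any randomized procedure that makes at most $nT$ adaptive queries in total and returns a point $x^{\rm out}\in\mathbb R^d$. Its memory and communication are unrestricted.

### 2.4 Compression Operators

**Definition 1.** A compressor with parameter $\omega\in(0,1]$ is a map $\mathcal C$, using fresh randomness at each call, such that $\mathbb E\|x-\mathcal C(x)\|^2\le(1-\omega)\|x\|^2$ for all $x$.

## 3. Main results

We recall the algorithm in Section 3.1 and construct the hard function in Section 3.2. The supporting lemmas and the bounds follow in Section 3.3.

### 3.1 Algorithm Description

Starting from $x_{i,0}=\hat x_{i,0}=m_{i,-1}=0$, CMSPZO performs the updates
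$$\begin{aligned}
g_{i,t}&=\frac d{\gamma_g}\big(f_i(x_{i,t}+\gamma_gu_{i,t},\xi_{i,t})+\varphi_{i,t}\big)u_{i,t},\\
m_{i,t}&=\beta m_{i,t-1}+g_{i,t},\\
x_{i,t+\frac12}&=x_{i,t}-\eta(\beta m_{i,t}+g_{i,t}),\\
\hat x_{i,t+1}&=\hat x_{i,t}+\mathcal C(x_{i,t+\frac12}-\hat x_{i,t}),\\
x_{i,t+1}&=x_{i,t+\frac12}+\gamma_x\sum\nolimits_jw_{ij}(\hat x_{j,t+1}-\hat x_{i,t+1}).
\end{aligned}$$
We draw the $u_{i,t}$ independently and uniformly from $[-\sqrt{3/d},\sqrt{3/d}]^d$, a distribution allowed by Chen et al. Bars denote averages over agents, and bold letters denote matrices with one row per agent. Let $\mathcal L_t$ be the history before round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal L_t]$.

We use the same auxiliary sequence $\tilde x_t$ as Chen et al. Put
$$\alpha=\frac\eta{1-\beta},\qquad \tilde x_t=\bar x_t-\alpha\beta^2\bar m_{t-1},$$
$$D_t=\frac1n\sum_i\|x_{i,t}-\tilde x_t\|^2,\qquad\Gamma=\frac1{\omega^2\delta^2}+\frac1{(1-\beta)^2}.$$
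Averaging the updates gives $\tilde x_{t+1}=\tilde x_t-\alpha\bar g_t$.

### 3.2 Description of the Hard Function

Take a complete binary tree with $K=2^h$ leaves, numbered $0,\dots,K-1$ from left to right. For $1\le j<K$, *node* $j$ is the lowest common ancestor of leaves $j-1$ and $j$. Let $k(j)\in\{1,\dots,h\}$ be its height. The $K/2$ odd nodes have height one.

The variable is $z=(z_1,\dots,z_h)$, with one block $z_k\in\mathbb R^{d_k}$ per height. Each node $j$ of height $k$ receives an independent *key* $\theta_j$, uniform on $\{\pm d_k^{-1/2}\}^{d_k}$. With $\ell_k=(3/2)^k$, define
$$\kappa_j=\frac{\langle\theta_j,z_k\rangle}{\rho(z_k)},\qquad y_j=\rho(z_k)\Big(\kappa_j-\frac12\Big),$$
$$G_j=\chi\Big(\frac{y_j}{\ell_k}-1\Big),\qquad A_j=4\int_0^{y_j}\chi(s)\chi(2\ell_k+1-s)\,ds .$$
We say that $z$ *hits* node $j$ if $\kappa_j(z)>1/2$. If it does not, then $G_j(z)=A_j(z)=0$.

Give the left edge below node $j$ the weight $1-G_j$, and the right edge the weight $G_j$. Let $\lambda_j$ and $\Lambda_l$ be the products of the weights from the root to node $j$ and to leaf $l$. These products sum to one at each height. Set $B_0=256$, $B_k=2B_{k-1}+12\ell_k$ and $\kappa_K=0$, and define
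$$P=\sum_{k=1}^h\rho(z_k),\qquad S=\sum_{j=1}^{K-1}\lambda_j\big(A_j+B_{k(j)-1}G_j\big),\qquad J=128\sum_{l=0}^{K-1}\Lambda_l\kappa_{l+1}.$$
The hard function is $H=P-S-J$.

The term $S$ carries almost all of the descent, but it depends on a key only at points that hit the corresponding node. We can therefore reveal it without noise. The next key must be learned from $J$. Since the size and slope of $J$ are bounded independently of $K$, it can be placed in rare samples without violating Assumption 1. This is what makes the sharp bound for nonnegative losses possible.

**Remark 2.** Several ingredients have precedents. Sequentially hidden directions are used by Carmon et al. (2020). Xia and Yuan (2026) use the well $\rho$ and charge an estimation cost to each stage. Zhou et al. (2026) use a different recursive construction for exact oracles. The travel coordinate in the proof of Theorem 1 follows Fazla et al. (2026). Periodically hiding both minima and maxima, as in Theorem 2, follows Hollender and Zampetakis (2023).

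### 3.3 Supporting Lemmas and Convergence Limits

**Lemma 1 (Geometry).** For all keys and all $z$, the following hold.

1. $0\le S\le B_h\le292K$, $\|\nabla S\|\le C\sqrt K$ and $\|\nabla^2S\|\le C$.
2. $|J|\le128$ and $\|\nabla J\|+\|\nabla^2J\|\le C$.
3. $\langle z,\nabla H(z)\rangle\ge\|z\|-C_0K$ for an absolute constant $C_0$.
4. If $z$ does not hit node $K-1$, then $\|\nabla H(z)\|\ge1/8$.

**Proof.** See Appendix 6.2.

**Lemma 2 (Query cost).** Let $\{\mu_w\}_{|w|\le128}$ be known distributions with $\mathrm{KL}(\mu_w\|\mu_{w'})\le(w-w')^2/V$. Suppose that a query at $z$ returns $S(z)$ and a fresh draw from $\mu_{J(z)}$. If
$$\min_kd_k\ge C\log(2NK),\qquad N\le cKd_1^2V,$$
then the output of any algorithm making $N$ queries hits node $K-1$ with probability at most $1/4$. The probability includes the random keys.

**Proof.** See Appendix 6.2.

To define the sample noise, let $p=K^{-|a-b|/2}$ and $M=K^{1+\max\{a,b\}/2}$. Let $\varsigma=1$ if $b\ge a$, and $\varsigma=-1$ otherwise. A sample is $\xi=(\zeta,U)$, where $\zeta\sim\mathrm{Bernoulli}(p)$ and $U\sim\mathrm{Unif}[0,1]$ are independent. Put
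$$Z(w,\xi)=\varsigma M\Big(\zeta U-\frac p2\Big)+\frac{6\zeta U(1-U)}p\,w. \tag{2}$$

**Lemma 3 (Sample noise).** Let $K\ge2^{11}$ and $|w|\le128$. Then
$$\mathbb EZ(w,\xi)=w,\qquad -K^{1+a/2}\le Z(w,\xi)\le K^{1+b/2},\qquad|\partial_wZ|\le2\sqrt K.$$
Let $\mu_w$ be the law of $(Z(w,\xi),Z(-w,\xi'))$ for independent samples $\xi,\xi'$. This family satisfies the hypothesis of Lemma 2 with $V=cK^{2+\nu/2}$.

**Proof.** See Appendix 6.2.

**Lemma 4 (Bias and consensus error).** Under Assumptions 1–5, CMSPZO satisfies $\|\mathbb E_tg_{i,t}-\nabla F_i(x_{i,t})\|\le2\gamma_g$. If $\gamma_x=\omega/16$, then every stopping time $\tau\le T$ satisfies
$$\mathbb E\sum_{t<\tau}D_t\le\frac{C\Gamma\alpha^2}n\,\mathbb E\sum_{t<\tau}\|\mathbf g_t\|_F^2.$$

**Proof.** See Appendix 6.2.

We now state the lower bounds. Both hold for identical agents and $\varphi=0$.

**Theorem 1.** Let $b=1$, $a\in[0,1]$ and $C\log^2(2nT)\le d\le\sqrt{nT}$. For every single-point algorithm there is an instance satisfying Assumptions 1–3 on which, with probability at least $3/4$,
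$$\|\nabla f(x^{\rm out})\|^2\ge c\Big(\frac{d^2}{nT}\Big)^{2/(7+a)}.$$
If $a=0$, the sample losses are nonnegative. If $a=1$, they also satisfy $\|\nabla^2f_i(\cdot,\xi)\|\le1$.

**Proof.** See Appendix 6.3.

**Theorem 2.** Let $a,b\in[0,1]$ and $d\ge C\log^2(2nT)$. For every single-point algorithm there is an instance satisfying Assumptions 1–3 on which, with probability at least $3/4$,
$$\|\nabla f(x^{\rm out})\|^2\ge\frac{c\,(nT)^{-2/(6+\nu)}}{\log^6(2nT)}.$$

**Proof.** See Appendix 6.4.

The next result shows that CMSPZO attains these exponents.

**Theorem 3.** Suppose that Assumptions 1–5 hold. Run CMSPZO with any compressor as in Definition 1, any $\beta\in[0,1)$, and
$$\gamma_g=\epsilon,\qquad\eta=\frac{c_0(1-\beta)}{T\epsilon^2},\qquad\gamma_x=\frac\omega{16},$$
where $\epsilon$ is given by (1) and $c_0$ is a small absolute constant. If
$$\epsilon\le1\quad\text{and}\quad T\epsilon^4\ge n\Gamma, \tag{3}$$
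then
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla f(\bar x_t)\|^2+\frac1n\sum_i\min\{1,\|x_{i,t}-\bar x_t\|^2\}\Big]\le C\Big(\frac{d^2}{nT}\Big)^{2/(6+\nu)}. \tag{4}$$
The result also holds with $\nu=0$ if Assumption 3 is replaced by $\sup_{i,x}\mathbb Ef_i(x,\xi)^2\le1$. In that case $\mathbb E\varphi^2\le1$ can replace the fourth-moment bound.

**Proof.** See Appendix 6.5.

**Remark 3.** Condition (3) holds for all large $T$, because $T\epsilon^4$ grows like $T^{(2+\nu)/(6+\nu)}$. The graph, the compressor and the momentum affect this threshold but not the constant in (4). Since $f$ is $1$-Lipschitz and $1$-smooth, (4) also bounds the average of $\mathbb E\|\nabla f(x_{i,t})\|^2$ over agents and rounds, up to a constant.

**Corollary 1.** Let $b=1$ and $d\ge C\log^2(2nT)$, and suppose that (3) holds. Under Assumptions 1–5, the minimax value of $\mathbb E\|\nabla f(x^{\rm out})\|^2$ is $\Theta((d^2/(nT))^{2/(7+a)})$.

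**Proof.** The lower bound is Theorem 1. For the upper bound, apply Theorem 3 and return $\bar x_t$ at a uniformly random round. ∎

**Remark 4.** Fix $n$ and take $d$ of order $\log^2T$ in Theorem 2. It follows that no exponent above $2/(6+\nu)$ is possible in a guarantee whose constant and threshold on $T$ are polynomial in $d$. This includes residual feedback with fresh samples (Zhang et al., 2022), which Chen et al. propose as future work. We claim no lower bound for a fixed dimension as $T\to\infty$.

## 4. Examples

Table 1 lists three cases of Theorem 3, showing only the dependence on $T$.

**Table 1.** Parameters and rates of CMSPZO.

| Lipschitz losses | $(a,b)$ | $\gamma_g$ | $\eta$ | Rate | Lower bound |
|---|---|---|---|---|---|
| Bounded | $(0,0)$ | $T^{-1/6}$ | $T^{-2/3}$ | $T^{-1/3}$ | Theorem 2, up to logarithms |
| Nonnegative | $(0,1)$ | $T^{-1/7}$ | $T^{-5/7}$ | $T^{-2/7}$ | Theorem 1, up to constants |
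| Signed | $(1,1)$ | $T^{-1/8}$ | $T^{-3/4}$ | $T^{-1/4}$ | Theorem 1, up to constants |

The upper bound in the second row covers logistic regression with bounded features and the regularizer used by Chen et al. The third row has their smoothing radius and their rate, but a smaller step size than their $T^{-1/2}$.

## 5. Conclusion

We determined the minimax single-point rates for nonnegative and for general Lipschitz losses, including their dependence on $n$ and $d$, when $d\ge C\log^2(2nT)$. Once (3) holds, CMSPZO attains both rates with any contractive compressor. Two questions are not settled here: the rates in a fixed dimension, and the sharp dependence on $d$ when $b<1$.

## 6. APPENDIX

### 6.1 Useful Lemmas

We use the following standard facts.

**Lemma 5.**

(a) (Hoeffding) If $\theta$ is uniform on $\{\pm m^{-1/2}\}^m$ and $\|v\|\le1$, then $\mathbb P(\langle\theta,v\rangle>1/2)\le e^{-m/8}$.

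(b) (Fano) Suppose that an event has probability at most $p_0<1$ under the product of the laws of $\theta$ and $O$. Then its probability under their joint law is at most $(I(\theta;O)+\log2)/\log(1/p_0)$.

(c) If $\theta$ has independent coordinates, then $I(\theta;O)\le\sum_iI(\theta^{(i)};O\mid\theta^{(-i)})$.

(d) (Poincaré) If $u$ is uniform on a cube of side $s$ and $r$ is continuously differentiable, then $\mathrm{Var}\,r(u)\le(s/\pi)^2\,\mathbb E\|\nabla r(u)\|^2$.

(e) Independent centered vectors satisfy $\mathbb E\|\sum_iX_i\|^4\le\sum_i\mathbb E\|X_i\|^4+3(\sum_i\mathbb E\|X_i\|^2)^2$.

### 6.2 Proof of Lemmas 1–4

**1) The proof of Lemma 1**

For a vertex $v$, let $S_v,J_v$ be the sums defining $S,J$ restricted to its subtree, with the weights computed from $v$. At leaf $l$ they equal $0$ and $128\kappa_{l+1}$. At a node $j$ of height $k$, with left child $j^-$ and right child $j^+$,
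$$\begin{aligned}S_j&=A_j+(1-G_j)S_{j^-}+G_j(B_{k-1}+S_{j^+}),\\ J_j&=(1-G_j)J_{j^-}+G_jJ_{j^+}.\end{aligned} \tag{5}$$
Since $0\le A_j\le12\ell_k$, induction gives $0\le S_v\le B_k-256$ and $|J_v|\le128$ at height $k$. Also, $B_k/2^k=256+12\sum_{i=1}^k(3/4)^i\le292$. Writing $R_v=S_v+J_v$, we obtain
$$0\le B_{k-1}+R_{j^+}-R_{j^-}\le C2^k. \tag{6}$$

**(i) Derivative bounds.** We have $\|\nabla y_j\|\le3/2$, $\|\nabla^2y_j\|\le1/(2\rho(z_k))$ and $\rho(z_k)\ge2y_j$. The derivatives of $G_j$ vanish unless $y_j\ge\ell_k$. Therefore
$$\|\nabla G_j\|\le\frac C{\ell_k},\qquad\|\nabla^2G_j\|\le\frac C{\ell_k^2},\qquad\|\nabla A_j\|+\|\nabla^2A_j\|\le C.$$
Put $E_j=B_{k-1}+S_{j^+}-S_{j^-}$, so that $|E_j|\le C2^k$. By (5),
$$\nabla S_j=(1-G_j)\nabla S_{j^-}+G_j\nabla S_{j^+}+\nabla A_j+E_j\nabla G_j .$$
Hence $\|\nabla S_j\|\le C\sum_{i\le k}(4/3)^i\le C(4/3)^k$. At the root this is at most $C\sqrt K$.

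Differentiating again and unrolling the recursion gives
$$\nabla^2S=\sum_j\lambda_j\nabla^2A_j+\sum_j\lambda_j\big(E_j\nabla^2G_j+\nabla G_j\nabla E_j^\top+\nabla E_j\nabla G_j^\top\big).$$
The first sum is block diagonal, and each block has norm at most $C$. In the second sum, height $k$ contributes at most $C(8/9)^k$. This proves part 1.

The first two derivatives of $\kappa_j$ are bounded by an absolute constant. Since $|J_{j^+}-J_{j^-}|\le256$, height $k$ increases the bound on $\|\nabla J_v\|$ by at most $C/\ell_k$. These increments are summable. With the gradients bounded, the same argument applies to $\|\nabla^2J_v\|$. This proves part 2.

**(ii) Radial derivative.** Direct calculation gives
$$\langle z,\nabla y_j\rangle=y_j+\frac1{2\rho(z_k)},\qquad\langle z,\nabla\kappa_j\rangle=\frac{\kappa_j}{\rho(z_k)^2}.$$
Thus $|\langle z,\nabla G_j\rangle|\le C$ and $|\langle z,\nabla A_j\rangle|\le C\ell_k$. By (5) and (6), $|\langle z,\nabla(S+J)\rangle|\le CK$. Since $\langle z,\nabla P\rangle\ge\sum_k(\rho(z_k)-1)\ge\|z\|-h$, part 3 follows.

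**(iii) Absence of stationary points.** Walk down from the root, going left when $G_j(z)=0$ and right when $G_j(z)=1$. Stop at the first vertex $v$ that is a leaf or a node with $0<G_v(z)<1$. Every node passed has $\nabla G_j(z)=0$, so
$$\nabla(S+J)=\nabla R_v+\sum_{j\text{ passed}}\nabla A_j. \tag{7}$$
The nodes passed use distinct blocks, all of height greater than that of $v$.

Suppose first that $v$ is a node $j$ of height $k$, so that $\ell_k<y_j<2\ell_k$. Let $\partial$ denote differentiation in block $k$ along $\theta_j$. Then $\partial y_j=1-\kappa_j/2\ge1/2$, which gives $\partial A_j\ge2$ and $\partial G_j\ge0$.

The functions $R_{j^\pm}$ depend on block $k$ only through the term $\kappa_j$ at leaf $j-1$. Its coefficient is nonnegative, and $\partial\kappa_j=(1-\kappa_j^2)/\rho(z_k)\ge0$. By (5)–(7), $\partial(S+J)\ge2$. Since $\partial P\le1$, we get $\|\nabla H\|\ge1$.

Suppose next that $v$ is leaf $l$. Since $z$ does not hit node $K-1$, we have $l<K-1$, and the walk went left at node $j=l+1$. Write $k=k(j)$, $\kappa=\kappa_j$, $\rho=\rho(z_k)$ and $\mu=dA_j/dy_j\in[0,4]$. By (7),
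$$\nabla_{z_k}H=\Big(1+\frac\mu2+\frac{128\kappa}\rho\Big)\frac{z_k}\rho-\Big(\mu+\frac{128}\rho\Big)\theta_j .$$
Its component along $\theta_j$ is
$$q=\kappa-\mu\Big(1-\frac\kappa2\Big)-\frac{128(1-\kappa^2)}\rho.$$
If $y_j\ge1$, then $G_j=0$ implies $\mu=4$, so $q\le-1$. If $\rho\le4$, then $1-\kappa^2\ge\rho^{-2}$ gives $q\le-1$. Otherwise $\rho>4$ and $\kappa=1/2+y_j/\rho<3/4$, and three cases remain.

- If $\kappa\le-1/4$, then $q\le-1/4$.
- If $\kappa>-1/4$ and $\rho\le64$, then $q\le3/4-7/8=-1/8$.
- If $\kappa>-1/4$ and $\rho>64$, the component orthogonal to $\theta_j$ has norm at least $\frac12\sqrt{1-\rho^{-2}-\kappa^2}\ge\frac12\sqrt{3/8}$.

This proves part 4. ∎

**2) The proof of Lemma 2**

By conditioning on its seed, we may assume that the algorithm is deterministic. Denote its queries by $z^1,\dots,z^N$ and its output by $z^{N+1}$.

**(i) An ideal run.** Define $S^r,J^r$ by replacing $G_j$ and $A_j$ with zero for all $j>r$. These functions agree with $S,J$ at every point that hits no node $j>r$. The function $S^r$ uses only $\theta_1,\dots,\theta_r$. The weight of leaf $l\ge1$ contains the factor $G_l$, so
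$$J^r=J_0^r+128\Lambda_r^r\,\kappa_{r+1}, \tag{8}$$
where $J_0^r$ and $\Lambda_r^r\in[0,1]$ also use only $\theta_1,\dots,\theta_r$.

The ideal run keeps a counter, starting at $r_0=0$. If $z^t$ hits node $r_{t-1}+1$, set $r_t=r_{t-1}+1$. Otherwise set $r_t=r_{t-1}$. The query is then answered using $S^{r_t}$ and $J^{r_t}$. The output also updates the counter.

Let $\mathcal E$ be the event that some $z^t$ in this run hits a node $j\ge r_{t-1}+2$. For fixed $t$ and $j$, the event $\{r_{t-1}\le j-2\}$, and the point $z^t$ on that event, are determined without using $\theta_j$. Lemma 5(a) therefore gives
$$\mathbb P(\mathcal E)\le(N+1)Ke^{-\min_kd_k/8}\le\frac1{20}.$$
Drive the real and ideal runs with the same randomness. By induction, they coincide outside $\mathcal E$. In that case, an output that hits node $K-1$ forces $r_{N+1}=K-1$.

**(ii) The cost of one key.** Let $N_0=\lfloor4N/K\rfloor$. Call an odd node $j$ *fast* if the counter reaches $j$ after at most $N_0$ answers with counter value $j-1$. We claim that each odd node is fast with probability at most $1/10$.

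If the counter never reaches $j-1$, then $j$ is not fast. Otherwise, condition on $\theta_1,\dots,\theta_{j-1}$ and on the answers given before the counter reached $j-1$. The key $\theta=\theta_j$ remains uniform.

Consider the continuation that answers the next $N_0$ queries using $S^{j-1},J^{j-1}$, regardless of hits. If the algorithm stops early, repeat its output as a query. This continuation agrees with the ideal run until the counter reaches $j$. Hence, if $j$ is fast, one of its first $N_0+1$ points hits $j$.

Let $O$ be the noisy answers of the continuation, and let $\mathbb P_\theta$ be their law. The exact answers are known functions of the queries. Let $\theta^{\oplus i}$ be $\theta$ with the sign of coordinate $i$ changed. By (8) and the chain rule,
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{\oplus i}})\le\frac C{d_1V}\,\mathbb E_\theta\sum_z\frac{(z_1^{(i)})^2}{\rho(z_1)^2},$$
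where the sum runs over the $N_0$ queries. The expectation is under the same law for every $i$, and $\|z_1\|\le\rho(z_1)$. Lemma 5(c) and convexity of relative entropy thus give
$$I(\theta;O)\le\frac12\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{\oplus i}})\le\frac{CN_0}{d_1V}.$$
If $\theta$ and $O$ were independent, a hit would have probability at most $(N_0+1)e^{-d_1/8}\le e^{-d_1/16}$. By Lemma 5(b),
$$\mathbb P(j\text{ is fast})\le\frac{CN_0}{d_1^2V}+\frac{16\log2}{d_1}\le\frac1{10}$$
for suitable constants in the statement of the lemma.

**(iii) Adding the costs.** Suppose that $r_{N+1}=K-1$. Every odd node that is not fast uses more than $4N/K$ answers. Therefore at least $K/4$ odd nodes are fast. The expected number of fast nodes is at most $K/20$, so this has probability at most $1/5$. Adding $\mathbb P(\mathcal E)$ proves the lemma. ∎

**3) The proof of Lemma 3**

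The mean and the slope follow from (2), since $\mathbb E[U(1-U)]=1/6$ and $p\ge K^{-1/2}$. Write
$$Z=\varsigma M\Big(\zeta Y-\frac p2\Big),\qquad Y=U+\psi U(1-U),\qquad\psi=\frac{6\varsigma w}{pM}.$$
Since $pM=K^{1+\min\{a,b\}/2}\ge K$, we have $|\psi|\le1/2$. Thus $U\mapsto Y$ is an increasing bijection of $[0,1]$. Consequently $\varsigma Z\in[-pM/2,M]$, which gives the stated range.

The density of $Y$ on $[0,1]$ is $q_\psi(y)=((1+\psi)^2-4\psi y)^{-1/2}$. It satisfies $q_\psi\ge2/3$ and $|\partial_\psi q_\psi|\le12$. Hence
$$\mathrm{KL}(q_\psi\|q_{\psi'})\le\int_0^1\frac{(q_\psi-q_{\psi'})^2}{q_{\psi'}}\le216(\psi-\psi')^2.$$
The law of $Z$ given $\zeta=0$ does not depend on $w$. Therefore
$$\mathrm{KL}(\mu_w\|\mu_{w'})\le\frac{C(w-w')^2}{pM^2},$$
and $pM^2=K^{2+\nu/2}$. ∎

**4) The proof of Lemma 4**

Let $r(u)=F_i(x+\gamma_gu)-\gamma_g\langle\nabla F_i(x),u\rangle$. Since $\mathbb E[uu^\top]=\mathbf I/d$, the bias at $x$ is $(d/\gamma_g)\mathbb E[r(u)u]$. We have $\|\nabla r(u)\|\le\gamma_g^2\|u\|$, so Lemma 5(d) gives $\mathrm{Var}\,r(u)\le12\gamma_g^4/(\pi^2d)$. By Cauchy–Schwarz, the component of the bias along any unit vector is at most $\sqrt{12}\gamma_g/\pi\le2\gamma_g$.

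For a sequence of matrices, write $\|\mathbf v\|_\tau^2=\mathbb E\sum_{t<\tau}\|\mathbf v_t\|_F^2$. All norms below are finite, by induction on $t$ and the linear growth of the losses. Put $\Pi=\mathbf I-\frac1n\mathbf1\mathbf1^\top$ and $\mathbf A=\gamma_x(\mathbf I-\mathbf W)$, and define
$$\mathbf p_t=\eta(\beta\mathbf m_t+\mathbf g_t),\qquad\mathbf y_t=\Pi\mathbf x_{t+\frac12},$$
$$\mathbf v_t=\mathbf x_{t+\frac12}-\hat{\mathbf x}_t,\qquad\mathbf e_t=\mathbf v_t-\mathcal C(\mathbf v_t).$$
With $\mathbf y_{-1}=\mathbf e_{-1}=0$, the updates give
$$\begin{aligned}\mathbf y_t&=(\mathbf I-\mathbf A)\mathbf y_{t-1}+\mathbf A\mathbf e_{t-1}-\Pi\mathbf p_t,\\ \mathbf v_t&=\mathbf e_{t-1}-\mathbf A(\mathbf y_{t-1}-\mathbf e_{t-1})-\mathbf p_t.\end{aligned}$$
On the range of $\Pi$, the eigenvalues of $\mathbf A$ lie in $[\gamma_x\delta,2\gamma_x]\subset(0,1)$. Apply Young's convolution inequality to the first recursion, pathwise in each eigenspace. Substituting the result into the second recursion, we obtain
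$$\|\mathbf y\|_\tau\le\|\mathbf e\|_\tau+\frac{\|\mathbf p\|_\tau}{\gamma_x\delta},\qquad\|\mathbf v\|_\tau\le(1+4\gamma_x)\|\mathbf e\|_\tau+\frac{3\|\mathbf p\|_\tau}\delta.$$
Since $\{t<\tau\}\in\mathcal L_t$, Definition 1 gives $\|\mathbf e\|_\tau\le(1-\omega/2)\|\mathbf v\|_\tau$. For $\gamma_x=\omega/16$, it follows that $\|\mathbf e\|_\tau\le12\|\mathbf p\|_\tau/(\omega\delta)$. As $\Pi\mathbf x_t=\mathbf y_t+\Pi\mathbf p_t$, we get
$$\|\Pi\mathbf x\|_\tau\le\frac{29\|\mathbf p\|_\tau}{\omega\delta}.$$
Young's inequality also gives $\|\mathbf m\|_\tau\le\|\mathbf g\|_\tau/(1-\beta)$, and hence $\|\mathbf p\|_\tau\le\alpha\|\mathbf g\|_\tau$. The lemma follows from $nD_t\le\|\Pi\mathbf x_t\|_F^2+\alpha^2\|\mathbf m_{t-1}\|_F^2$. ∎

### 6.3 Proof of Theorem 1

Let $N=nT$. Let $K=2^h$ be the least power of two with $K\ge C_1\epsilon^{-2}$, where $C_1\ge2^{11}$ is a large absolute constant. Then $h\le C\log(2N)$.

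Take $d_1=\lfloor d/2\rfloor$ and $d_k=\lfloor d/(2h)\rfloor$ for $k\ge2$. The assumption on $d$ ensures that $1+\sum_kd_k\le d$ and that the dimension condition of Lemma 2 holds. Its budget condition holds for large $C_1$, because
$$N=d^2\epsilon^{-6-\nu}\le C_1^{-3}d^2K^{3+\nu/2}\le CC_1^{-3}Kd_1^2V.$$

For $s\in\mathbb R$, define
$$Q(s)=B_h+K+\int_s^\infty\big(1-\chi(s'-K)\big)\,ds',$$
$$\Phi(s,z,\xi)=Q(s)+P(z)-S(z)+\chi(s/K)\,Z(-J(z),\xi).$$
Its mean is $\bar\Phi=Q+P-S-\chi(s/K)J$. Every agent receives the loss
$$f_i(x,\xi)=\frac{c_1}K\Phi(s,z,\xi),$$
where $(s,z)$ consists of the first $1+\sum_kd_k$ coordinates of $\sqrt Kx$.

**(i) The assumptions hold.** Lemmas 1 and 3 give
$$\|\nabla\Phi\|\le C\sqrt K,\qquad\|\nabla^2\bar\Phi\|\le C,\qquad\bar\Phi\ge0,\qquad0\le\Phi(0,0,\xi)\le CK.$$
For small $c_1$, Assumptions 1 and 2 follow. So does the upper bound in Assumption 3, since $b=1$.

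For the lower bound in Assumption 3, the inequality $Q+P-S\ge K$ gives
$$f_i(x,\xi)\ge c_1\big(1-\chi(s/K)K^{a/2}\big).$$
This is nonnegative if $a=0$. In general, $\chi(s/K)\le\min\{1,C\|x\|/\sqrt K\}$, so $\chi(s/K)K^{a/2}\le C(1+\|x\|)^a$. Thus Assumption 3 holds for small $c_1$.

If $a=1$, then $p=1$. In this case (2) and Lemma 1 also give $\|\nabla^2\Phi\|\le C$ for every sample, which proves the claim about the sample Hessians.

**(ii) The output is not stationary.** For $s\le K$, we have $\partial_s\bar\Phi\le-1+C/K\le-1/2$. For $s\ge K$, we have $\nabla_z\bar\Phi=\nabla H$. By Lemma 1, every point whose $z$-part does not hit node $K-1$ satisfies
$$\|\nabla f(x)\|\ge\frac{c_1}{8\sqrt K}\ge c\epsilon.$$
Each query to $f_i$ can be simulated by one query to the oracle of Lemma 2, with $\mu_w$ from Lemma 3. The output therefore satisfies this inequality with probability at least $3/4$ on average over the keys. Some fixed choice of keys has the same property. ∎

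### 6.4 Proof of Theorem 2

The function $P$ grows linearly, which Assumption 3 forbids when $b<1$. We instead place a copy of $H$ or $-H$ at every critical point of a periodic function.

Let $N=nT$, and let $K=2^h$ be the least power of two with $K\ge C_1N^{2/(6+\nu)}$. Give every block the dimension $\lceil C\log(2NK)\rceil$. For large constants, Lemmas 2 and 3 apply. The total dimension $D=\sum_kd_k$ is at most $C\log^2(2N)$, so the assumption on $d$ ensures $2D\le d$.

Put $L=C_2\sqrt h$ and $r=C_3LK$, where $C_2,C_3$ are large absolute constants. On $\mathbb R^{2D}$, let
$$Q(v)=Lr\sum_{i=1}^{2D}\sin(v_i/r).$$
Let $o$ be a critical point of $Q$ nearest to $v$. Then $|v_i-o_i|\le\pi r/2$, and
$$\partial_iQ(v)=\pm L\sin((v_i-o_i)/r),$$
with a sign determined by $o_i$. Fix a sign $e_o$ shared by at least $D$ coordinates. Let $z$ consist of the first $D$ such coordinates of $v-o$, and let $z'$ consist of the others. With $\psi(v)=\chi(2-2\|v-o\|/r)$, define
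$$\Phi(v,\xi)=Q(v)+\psi(v)\big[e_o(P-S)(z)+Z(-e_oJ(z),\xi)\big].$$
The cutoffs are supported in disjoint balls of radius $r$, so $\Phi$ is smooth. Its mean is $\bar\Phi=Q+e_o\psi H(z)$. Every agent receives the loss
$$f_i(x,\xi)=\frac{c_1}{hDK}\Phi(v,\xi),$$
where $v$ consists of the first $2D$ coordinates of $\sqrt Kx$.

**(i) The assumptions hold.** On each ball, $|P-S|+|J|\le C\sqrt h\,r$. Also, $\|\nabla\psi\|\le C/r$ and $\|\nabla^2\psi\|\le C/r^2$. These constants do not depend on $C_2,C_3$. Together with Lemmas 1 and 3, they give
$$|\bar\Phi|+|\Phi-\psi Z|\le ChDK,\qquad\|\nabla^2\bar\Phi\|\le C,\qquad\|\nabla\Phi\|\le C(\sqrt{hD}+\sqrt K).$$
The term $\psi Z$ vanishes unless $\|v\|\ge(\pi/2-1)r\ge K$. At such points $\|x\|\ge\sqrt K$, so $-\|x\|^a\le Z/K\le\|x\|^b$. Hence Assumptions 1–3 hold for small $c_1$.

**(ii) The output is not stationary.** Suppose that $z$ does not hit node $K-1$. We use $\|H\nabla\psi\|\le C\sqrt h$, parts 3 and 4 of Lemma 1, and $t\sin t\ge2t^2/\pi$ for $|t|\le\pi/2$. There are four cases.

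- If $\|z'\|\ge r/4$, then $\|\nabla_{z'}\bar\Phi\|\ge L/(2\pi)-C\sqrt h\ge1$.
- If $\|z\|\ge r/4$, then $\langle z,\nabla H\rangle\ge0$. The derivative of $\bar\Phi$ along $e_oz/\|z\|$ is at least $L/(2\pi)-C\sqrt h\ge1$.
- If both norms are below $r/4$ and $\|z\|\ge2C_0K$, then $\psi=1$ near $v$. The same derivative is at least $1/2$.
- If both norms are below $r/4$ and $\|z\|<2C_0K$, then $\psi=1$ near $v$ and $\|\nabla_zQ\|\le2C_0/C_3\le1/16$. Hence $\|\nabla_z\bar\Phi\|\ge1/16$.

In every case,
$$\|\nabla f(x)\|\ge\frac{c_1}{16hD\sqrt K}\ge\frac{cN^{-1/(6+\nu)}}{\log^3(2N)}.$$
The map $x\mapsto z$ does not depend on the keys, and one query to the oracle of Lemma 2 simulates one query to $f_i$. The proof concludes as for Theorem 1. ∎

### 6.5 Proof of Theorem 3

Put $\sigma^2=d^2\epsilon^{-2-\nu}/n=T\epsilon^4$. The parameter choices and (3) give
$$\alpha T=c_0\epsilon^{-2},\qquad\alpha\sigma^2=c_0\epsilon^2,\qquad n\Gamma\alpha\le c_0\epsilon^2. \tag{9}$$
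Define
$$\Psi(x)=f(x)-f^*+\epsilon(\rho(x)-1).$$
This function is nonnegative, $2$-Lipschitz and $2$-smooth. It satisfies $\Psi(0)\le1$ and $\|\nabla\Psi-\nabla f\|\le\epsilon$.

Let $\tau$ be the minimum of $T$ and the first time at which $\Psi(\tilde x_t)>\Psi(0)+1$. For $t<\tau$,
$$|f(\tilde x_t)|\le2,\qquad1+\|\tilde x_t\|\le4/\epsilon.$$

**(i) Moments before $\tau$.** Fix $t<\tau$. Let $X=f_i(\tilde x_t,\xi)$, where $i$ is uniform and $\xi\sim\mathcal D_i$. Put $X_-=(1+\|\tilde x_t\|)^a$ and $X_+=(1+\|\tilde x_t\|)^b$. As in Bhatia and Davis (2000), we expand $(X+X_-)(X_+-X)\ge0$ to obtain
$$\mathbb E_tX^2\le X_-X_++(X_+-X_-)f(\tilde x_t)\le3X_-X_+\le C\epsilon^{-\nu}. \tag{10}$$
Since $|X|\le4/\epsilon$, we also have $\mathbb E_tX^4\le C\epsilon^{-2-\nu}$.

Let $g'_{i,t}$ be $g_{i,t}$ with $x_{i,t}$ replaced by $\tilde x_t$, and let $g''_{i,t}=g_{i,t}-g'_{i,t}$. Assumption 1 gives
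$$\|g'_{i,t}\|\le\frac{Cd}\epsilon\big(|f_i(\tilde x_t,\xi_{i,t})|+1+|\varphi_{i,t}|\big),\qquad\|g''_{i,t}\|\le\frac{Cd}\epsilon\|x_{i,t}-\tilde x_t\|.$$
Set $\Delta'_t=\bar g'_t-\mathbb E_t\bar g'_t$, and define $\Delta''_t$ in the same way. Conditional independence of the agents and Lemma 5(e) yield
$$\mathbb E_t\|\Delta'_t\|^2\le C\sigma^2,\qquad\mathbb E_t\|\Delta'_t\|^4\le C\sigma^4\epsilon^{-2},\qquad\mathbb E_t\|\Delta''_t\|^2\le C\sigma^2D_t. \tag{11}$$
We also have $\frac1n\mathbb E_t\|\mathbf g_t\|_F^2\le Cn\sigma^2(1+D_t)$.

Write $\mathcal S=\mathbb E\sum_{t<\tau}D_t$. Lemma 4 and (9) give $\mathcal S\le Cc_0^2\epsilon^4(T+\mathcal S)$. For small $c_0$, it follows that
$$\mathcal S\le T\epsilon^4,\qquad\alpha\mathcal S\le c_0\epsilon^2. \tag{12}$$

**(ii) Descent.** Write $\Psi_t=\Psi(\tilde x_t)$ and $\nabla\Psi_t=\nabla\Psi(\tilde x_t)$. By Lemma 4 and Assumption 2,
$$\bar g_t=\nabla\Psi_t+e_t+\Delta'_t+\Delta''_t,\qquad\|e_t\|\le3\epsilon+\sqrt{D_t}.$$
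Take $c_0\le1/16$, so that $\alpha\le1/16$. Smoothness and Young's inequality give
$$\begin{aligned}\Psi_{t+1}-\Psi_t\le{}&-\frac\alpha2\|\nabla\Psi_t\|^2+2\alpha\|e_t\|^2-\alpha\langle\nabla\Psi_t,\Delta'_t+\Delta''_t\rangle\\&+4\alpha^2\big(\|\Delta'_t\|^2+\|\Delta''_t\|^2\big).\end{aligned}$$
Define
$$\begin{aligned}M_t&=-\alpha\langle\nabla\Psi_t,\Delta'_t+\Delta''_t\rangle+4\alpha^2\big(\|\Delta'_t\|^2-\mathbb E_t\|\Delta'_t\|^2\big),\\ R_t&=4\alpha D_t+4\alpha^2\|\Delta''_t\|^2.\end{aligned}$$
For $t<\tau$, the remaining error is at most $36\alpha\epsilon^2+C\alpha^2\sigma^2\le Cc_0/T$. For small $c_0$, we therefore have
$$\Psi_{t+1}-\Psi_t\le-\frac\alpha2\|\nabla\Psi_t\|^2+\frac1{3T}+M_t+R_t. \tag{13}$$
The terms $\mathbf 1_{\{t<\tau\}}M_t$ are martingale differences. By (9), (11) and (12), $\mathbb E\sum_{t<\tau}R_t\le C\epsilon^2$. Summing (13) and using $\Psi\ge0$ gives
$$\alpha\,\mathbb E\sum_{t<\tau}\|\nabla\Psi_t\|^2\le C. \tag{14}$$

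**(iii) The probability of stopping early.** Orthogonality of martingale differences, (11) and $\|\nabla\Psi\|\le2$ imply
$$\mathbb E\Big(\sum_{t<\tau}M_t\Big)^2\le C\alpha^2\sigma^2\Big(\mathbb E\sum_{t<\tau}\|\nabla\Psi_t\|^2+\mathcal S\Big)+CT\alpha^4\sigma^4\epsilon^{-2}.$$
By (9), (12) and (14), the right-hand side is at most $C(\epsilon^2+1/(T\epsilon^2))$. By (3), this is at most $C\epsilon^2$.

If $\tau<T$, then $\Psi_\tau-\Psi_0>1$. By (13), either $\sum_{t<\tau}M_t>1/3$ or $\sum_{t<\tau}R_t>1/3$. The inequalities of Chebyshev and Markov give
$$\mathbb P(\tau<T)\le C\epsilon^2.$$

**(iv) The final bound.** For $t<\tau$, the expression in brackets in (4) is at most $3\|\nabla\Psi_t\|^2+3\epsilon^2+4D_t$. For $t\ge\tau$, it is at most $2$. Hence the left-hand side of (4) is at most
$$\frac C{\alpha T}+3\epsilon^2+\frac{4\mathcal S}T+2\mathbb P(\tau<T)\le C\epsilon^2.$$

Finally, suppose that $\sup_{i,x}\mathbb Ef_i(x,\xi)^2\le1$ replaces Assumption 3. The bound $\mathbb E_tX^2\le C$ of (10) then holds at every round. Take $\nu=0$ and $\tau=T$. Lemma 4 and the arguments for (12) and (14) use only second moments, and step (iii) is unnecessary. This proves the last assertion. ∎
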